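# Efficient and Replication Robust Payoff Allocation: The Exact Fraction of the Shapley Value That Can Be Paid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular games model applications such as data markets, where a contributor can copy or split its resource and collect payments under several identities. The Shapley value rewards this behaviour. The usual remedies leave much of the value unpaid or rely on outside evidence of ownership. We determine exactly how much of the Shapley value a robust allocation can pay. Suppose that each player is worth at most $a$ alone and adds at least $\delta$ to every coalition of at most $m$ others, and let $K=\lfloor a/\delta\rfloor$. Over all robust rules, linear or not, the best fraction that can be guaranteed to every player is $1/K$ if $m\ge K$, and zero otherwise. It does not depend on the number of players. An explicit anonymous rule attains it. On every monotone submodular game, this rule resists any combination of copying, splitting and withholding, and it distributes the entire value unless three players are exact replicas. For $K=1$ it pays the Shapley value itself on the stated class. A continuous, parameter-free version loses a factor $O(\log^2(2K))$. Without submodularity the optimal fraction is the same, but demanding efficiency can reduce it to zero.

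**Impact Statement.** Budget balance is commonly given up to protect data markets from replication. We show that under diminishing returns this is necessary only when three or more submissions are exactly equivalent. In all other cases a market can pay out its whole revenue without giving any seller a reason to use false identities. The rules need only the values of coalitions. Our bounds also tell a designer how distinct contributions must be before any Shapley guarantee is possible.

## I. Introduction

When several parties pool data to train a model, the resulting revenue must be divided among them. The standard proposal is the Shapley value [2], [3], [16]. It treats players symmetrically, pays out the whole revenue, and rewards useful data even when others could supply a substitute. However, data can be copied for free, and a seller who submits copies under several names increases its share.

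Han et al. [1] characterised the semivalues that resist exact replication in submodular games, and proposed partial redundancy as a further direction. Robustness within that family is expensive. In the simple market of Section VI, every robust semivalue pays an exponentially small fraction of the Shapley value. More generally, an anonymous robust rule can distribute at most a fraction $n/2^{n-1}$ of the value in the worst $n$-player game [5], [6]. Recent positive results therefore use evidence about which submissions belong together [7].

A market designer thus still faces a basic question: *how close to the Shapley value can a robust allocation come, and must it waste revenue?*

In this paper, we answer the question for arbitrary rules and for manipulations with arbitrary partial redundancy. We find the exact optimal guarantee in terms of the sizes and the novelty of the contributions. A rule that is efficient everywhere except at triple replicas attains it. The main tool is a *stake*, computed from marginal contributions, that cannot be increased by splitting. A stake can be large even when every leave-one-out value is zero, as happens when data are abundant.

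Section III defines the manipulations and states the main theorem. Section IV treats the simple case of positive leave-one-out values. Section V gives the general construction, proves its optimality, and then removes the parameters and the submodularity assumption. Section VI applies the results to data markets.

## II. Background

**Cooperative Games.** A game $(N,v)$ has a finite player set and a monotone function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. We omit braces around singletons and write $v(A\mid S)=v(A\cup S)-v(S)$. The game is *submodular* if $v(A\mid S)\ge v(A\mid T)$ whenever $S\subseteq T$. A player is *null* if all its marginal contributions vanish. In a submodular game this means $v(i)=0$.

**Solution Concepts.** A *rule* assigns to every game payoffs $\varphi_i(v)\ge0$ with $\sum_i\varphi_i(v)\le v(N)$. We use the following properties.

- **(A1) Anonymity:** renaming players does not change their payoffs.
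- **(A2) Efficiency at $v$:** the payoffs sum to $v(N)$.
- **(A3) Null player:** null players receive zero.

Let $R_p$ contain each player other than $i$ independently with probability $p$. The Shapley value is the expected marginal contribution in a uniformly random order. Equivalently [8],
$$\mathrm{Sh}_i(v)=\int_0^1 g_i(p)\,dp,\qquad g_i(p)=\mathbb E\,v(i\mid R_p).\tag{1}$$
In a submodular game $g_i$ is nonincreasing. The *leave-one-out value* is $w_i=v(i\mid N\setminus i)$.

## III. Submodular Games and Partial Replication

Games are submodular throughout, except in Section V-G and Appendix C.

### A. Replicas and Manipulations

Player $j$ is *contained in* $h$ if $v(j\mid h)=0$. By submodularity, containment is transitive. It implies $v(j)\le v(h)$, with equality exactly when $h$ is also contained in $j$. In that case $j$ and $h$ are *replicas*. This is an equivalence relation, and $c_i$ denotes the size of the class of $i$. A game is *replica-free* if $c_i=1$ for all non-null $i$.

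**Definition 1 (Manipulation).** A manipulation by player $i$ consists of a finite nonempty set $P$ of new identities, called *pieces*, and a submodular game $u$ on $N\cup P$ that extends $v$ and satisfies $u(P\mid i)=0$. The *induced game* $v'$ is the restriction of $u$ to $N'=(N\setminus i)\cup P$.

The condition says that the pieces hold nothing beyond the resource of $i$. They may overlap in any way and need not exhaust that resource. Exact replication [1] is the case where every piece is a replica of $i$. For $S\subseteq N\setminus i$ and $Q\subseteq P$, submodularity and monotonicity give
$$u(S\cup Q\cup i)=v(S\cup i),\qquad v'(Q\mid S)\le v(i\mid S).\tag{2}$$
Primes will always refer to the induced game.

For example, suppose that players hold sets of records and that a coalition is worth a monotone submodular function of the union of its records. Then handing arbitrary subsets of one's records to new identities is a manipulation.

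**Definition 2 (Robustness).** A rule is *robust* if $\sum_{j\in P}\varphi_j(v')\le\varphi_i(v)$ for every game, player and manipulation.

### B. The Main Theorem

Define the *novelty* of $i$ against $m$ players by
$$\mu_i(m)=\min\{v(i\mid T):T\subseteq N\setminus i,\ |T|\le m\}.$$
For an integer $m\ge0$ and $0<\delta\le a$, let $\mathcal G(m,\delta,a)$ be the class of games, with any number of players, in which
$$v(i)\le a\quad\text{and}\quad\mu_i(m)\ge\delta\qquad\text{for all }i.$$
These conditions involve only small coalitions, so every player may be redundant in the grand coalition. A rule has *guarantee* $\alpha$ on a class if $\varphi_i(v)\ge\alpha\,\mathrm{Sh}_i(v)$ for every game in the class and every player.

**Theorem 1 (Optimal Guarantee).** *Let $K=\lfloor a/\delta\rfloor$.*

*(a) If $m\ge K$, there is a rule that is robust on all submodular games, satisfies (A1) and (A3), and is efficient at every game without three non-null mutual replicas. On $\mathcal G(m,\delta,a)$ it satisfies*
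$$\tfrac1K\,\mathrm{Sh}_i(v)\le\varphi_i(v)\le K\,\mathrm{Sh}_i(v).$$

*(b) No robust rule has guarantee above $1/K$ on $\mathcal G(m,\delta,a)$. If $m<K$, no robust rule has a positive guarantee. These bounds assume none of (A1)–(A3), and use only manipulations that stay inside the class.*

Parts (a) and (b) are proved in Sections V-C and V-D.

## IV. Robust Allocation with Positive Leave-one-out Values

We begin with a special case that shows why a weighted random order can be robust.

A *score of rate* $r>0$ is a variable $X=U^{1/r}$, where $U$ is uniform on $[0,1]$. A score of rate zero equals $0$. Since $\Pr(X\le x)=x^r$, the maximum of independent scores is a score whose rate is the sum of their rates.

**Lemma 1.** *Give the players independent scores $X_h$ of rates $r_h$, with $r_i>0$, and let $B=\{h:X_h>X_i\}$. If all rates are at most $r^+$, then $\mathbb E\,v(i\mid B)\ge(r_i/r^+)\mathrm{Sh}_i(v)$. If all rates are at least $r^->0$, then $\mathbb E\,v(i\mid B)\le(r_i/r^-)\mathrm{Sh}_i(v)$.*

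*Proof.* Given $X_i=x$, each other player $h$ lies in $B$ independently with probability $1-x^{r_h}\le1-x^{r^+}$. By submodularity,
$$\mathbb E\,v(i\mid B)\ge\int_0^1r_ix^{r_i-1}g_i(1-x^{r^+})\,dx\ge\frac{r_i}{r^+}\int_0^1r^+x^{r^+-1}g_i(1-x^{r^+})\,dx.$$
The last integral equals $\mathrm{Sh}_i(v)$ by (1). With $r^-$ in place of $r^+$, both inequalities reverse. ∎

**Proposition 1.** *Consider the games in which all leave-one-out values are positive. Order the players by decreasing independent scores of rates $w_h$, and pay expected marginal contributions. This rule is anonymous, efficient and robust within that domain.*

*Proof.* Only robustness needs an argument. For $h\ne i$, submodularity and (2) give $w'_h\ge w_h$. Numbering the pieces $1,2,\dots$, we also have
$$\sum_{j\in P}w'_j\le\sum_{j\in P}v'\big(j\mid(N\setminus i)\cup\{1,\dots,j-1\}\big)=v'(P\mid N\setminus i)\le w_i.$$

Use the same uniform variable for each $h\neq i$ in both games, so that $X'_h\ge X_h$. Generate $X_i$ as the maximum of the pieces' scores and an independent score of rate $w_i-\sum_jw'_j$. The set $B$ of predecessors of $i$ then precedes every piece in the induced game. By submodularity and telescoping, the pieces' marginal contributions sum to at most $v'(P\mid B)\le v(i\mid B)$. ∎

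**Example 1.** Two sellers share information worth $6$ and have private information worth $2$ and $1$. Their Shapley values are $5$ and $4$. The first seller can obtain $6$ by using two identities, each with the shared information and half of its private information. The rule of Proposition 1 pays it $2+\frac23\cdot6=6$ without any splitting.

This rule is the proportional Shapley value [10], [11] of the dual game $S\mapsto v(N)-v(N\setminus S)$. It is undefined when leave-one-out values vanish, and their ratios are unbounded on $\mathcal G(m,\delta,a)$. The general case needs different weights.

## V. Robust Allocation in General Games

### A. Stakes under Manipulation

We test a player's claim to weight against coalitions whose size depends on the claim. Smaller claims must survive larger coalitions.

**Definition 3 (Stake).** Let $\Lambda\in(v(i),\infty]$. A number $s\ge0$ is *supported* for $i$ if
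$$v(i\mid T)\ge s\quad\text{for every }T\subseteq N\setminus i\text{ with }s|T|<\Lambda.$$
The *stake* $s_i(\Lambda)$ is the largest supported number.

The maximum exists because zero is supported, each $T$ imposes a closed condition on $s$, and $T=\emptyset$ imposes $s\le v(i)$. We have $w_i\le s_i(\Lambda)\le v(i)$ and $s_i(\infty)=w_i$. Since $v(i)<\Lambda$, singletons are always tested. Hence a player contained in another has stake zero.

**Lemma 2.** *Consider a manipulation by $i$.*

*(a) For $h\ne i$ in $N$, we have $\mu'_h(m)\ge\mu_h(m)$ for all $m$, and $s'_h(\Lambda)\ge s_h(\Lambda)$ for all $\Lambda>v(h)$.*

*(b) If $\Lambda>v(i)$, then $\sum_{j\in P}s'_j(\Lambda)\le s_i(\Lambda)$.*

*Proof.* (a) Suppose $T'\subseteq N'\setminus h$ contains a piece, and put $T=(T'\setminus P)\cup i$. Then $|T|\le|T'|$, and by (2),
$$v'(h\mid T')\ge u(h\mid T'\cup i)=v(h\mid T).$$
Marginal contributions to coalitions without pieces are unchanged. So novelty does not decrease, and every supported number remains supported.

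(b) List the pieces with positive stakes as $1,\dots,k$, with stakes $t_1\ge\dots\ge t_k$. Put $s=t_1+\dots+t_k$ and $Q_j=\{1,\dots,j\}$. We show that $s$ is supported for $i$.

First, we prove by induction on $j$ that
$$t_1+\dots+t_j\le v'(Q_j)\le v(i).$$
The statement for $j-1$ gives $(j-1)t_j\le v(i)<\Lambda$. Thus $Q_{j-1}$ is tested for piece $j$, so $v'(j\mid Q_{j-1})\ge t_j$. This completes the induction and shows that $s\le v(i)$.

Now let $T\subseteq N\setminus i$ be nonempty with $s|T|<\Lambda$. Since $jt_j\le s$,
$$|T\cup Q_{j-1}|\,t_j=(|T|+j-1)\,t_j\le|T|\,j\,t_j\le|T|\,s<\Lambda.$$
Therefore $T\cup Q_{j-1}$ is tested for piece $j$, and
$$v(i\mid T)\ge v'(Q_k\mid T)=\sum_{j=1}^kv'(j\mid T\cup Q_{j-1})\ge s.\qquad∎$$

### B. Stake Rules and Their Robustness

A complete rule must also handle players of very different sizes, players with zero stake, and exact replicas.

A *schedule* has two components:

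- a nondecreasing map $\Lambda:(0,\infty)\to(0,\infty]$ with $\Lambda(x)>x$;
- for each value $\lambda$ of this map, a superadditive function $\rho_\lambda:[0,\infty)\to[0,\infty)$.

Each $\rho_\lambda$ is then nondecreasing and vanishes at zero.

**Definition 4 (Stake Rule).** Null players receive zero and are not ranked. Every other player $i$ is given:

1. a *cap* $\Lambda_i=\Lambda(v(i))$;
2. a score $X_i$ of rate $r_i=\rho_{\Lambda_i}(s_i(\Lambda_i))$;
3. a *reserve score* $\sigma_i=v(i)+V_i\,\mu_i(1)$, with $V_i$ uniform on $[0,1]$;
4. a uniform variable $Y_i$ shared by its replica class.

All draws are otherwise independent. The *key* of $i$ is $(\Lambda_i,X_i,\sigma_i,Y_i)$. The players with lexicographically larger keys *precede* $i$ and form the set $B_i$. The payoff is
$$\varphi_i(v)=2^{1-c_i}\,\mathbb E\,v(i\mid B_i).$$

The schedule $\Lambda\equiv\infty$, $\rho_\infty(s)=s$ extends Proposition 1 to all submodular games.

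*Observation 1.* If a non-null player $j$ is contained in another player $h$, its key is $(\Lambda(v(j)),0,v(j),Y_j)$. Thus replicas have equal keys, and if $v(j)<v(h)$ then $h$ precedes $j$.

**Theorem 2.** *Every stake rule is robust, satisfies (A1) and (A3), and is efficient at every game without three non-null mutual replicas.*

*Proof.* (A1) and (A3) hold by construction. Almost surely, different replica classes have different keys. Their marginal contributions in the resulting order sum to $v(N)$. A class of size $c$ receives $c2^{1-c}$ times its contribution. This factor is at most $1$, with equality for $c\le2$. This proves the budget constraint and the efficiency claim.

For robustness, consider a manipulation by $i$. Null pieces earn nothing, so we ignore them and assume that some piece, and hence $i$, is non-null.

The replica relation on $N\setminus i$ is the same in both games. We can therefore use the same uniform variables for these players and their classes. By Lemma 2(a), no coordinate of their keys decreases in the induced game.

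**Case 1: $\mu_i(1)>0$.** Here $c_i=1$. We couple the remaining draws so that no piece beats $i$ on the first three coordinates.

No piece has a cap above $\Lambda_i$. By Lemma 2(b) and superadditivity, the pieces with cap $\Lambda_i$ have total rate at most $r_i$. As in Proposition 1, we generate $X_i$ so that it is at least all their scores.

Let $j^*$ be a piece with the largest stand-alone value, and set $V'_{j^*}=V_i$. By (2), $v'(j^*)\le v(i)$ and $\mu'_{j^*}(1)\le\mu_i(1)$. Hence $\sigma'_{j^*}\le\sigma_i$. Every other piece $j$ satisfies
$$\sigma'_j\le v'(j)+v'(j\mid j^*)\le v'(\{j,j^*\})\le v(i)\le\sigma_i.$$
So $(\Lambda'_j,X'_j,\sigma'_j)\le(\Lambda_i,X_i,\sigma_i)$ lexicographically for every piece.

The variable $\sigma_i$ has no atoms and is independent of the other original players' keys. Almost surely, therefore, each member of $B_i$ beats $i$ on the first three coordinates. It then precedes every piece in the induced game.

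Choose one piece from each replica class of $v'$ that contains a piece, and list them in order as $j_1,\dots,j_q$. The pieces in a class together receive at most the marginal contribution of that class. Their total payment is thus at most the expectation of
$$\sum_{t=1}^qv'\big(j_t\mid B_i\cup\{j_1,\dots,j_{t-1}\}\big)\le v'(P\mid B_i)\le v(i\mid B_i).$$

**Case 2: $\mu_i(1)=0$.** Now $i$, and hence every piece, is contained in some $h\in N\setminus i$. By Observation 1, a piece with $v'(j)<v(h)$ follows $h$ and earns zero.

Suppose that $k\ge1$ pieces remain. They are replicas of $h$, and so is $i$. The class of $h$ has the same key in both games, and its size changes from $c_i$ to $c_i-1+k$. Every member of $B_i$ still precedes it. The pieces therefore receive at most
$$k\,2^{2-c_i-k}\,\mathbb E\,v(i\mid B_i)=k2^{1-k}\varphi_i(v)\le\varphi_i(v).\qquad∎$$

### C. Attaining the Optimal Guarantee

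For an integer $M\ge2$ and $\delta>0$, let $\varphi^{M,\delta}$ be the stake rule with
$$\Lambda(x)=\min\{\delta M^\ell:\ell\in\mathbb Z,\ \delta M^\ell>x\},\qquad\rho_\lambda(s)=\lfloor Ms/\lambda\rfloor.$$

*Proof of Theorem 1(a).* Take $M=K+1$. By Theorem 2, only the comparison with the Shapley value remains.

In a game of $\mathcal G(m,\delta,a)$ we have $\delta\le v(i)<M\delta$, so all caps equal $M\delta$. The claim $s=\delta$ is tested only against coalitions of size at most $K\le m$, so it is supported. Hence $\delta\le s_i(M\delta)\le a$, and all rates lie in $\{1,\dots,K\}$.

Positive stakes exclude replicas, and the scores $X_h$ almost surely determine the order. Lemma 1 with $r^-=1$ and $r^+=K$ gives both bounds. ∎

### D. Upper Bounds for All Robust Rules

*Proof of Theorem 1(b).* Rescale so that $\delta=1$, and let $\varphi$ be robust with guarantee $\alpha$. In both constructions, $n$ owners hold disjoint sets of records $E_1,\dots,E_n$, and a coalition is worth $f$ of its records. The lowest-paid owner then submits each of its records under a separate identity.

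**The case $m<K$.** Give each owner $n\ge m+1$ records. With $C=(m+1)^2$, let
$$f(S)=\min\Big\{C,\ \sum_{h=1}^n\min\{|S\cap E_h|,\,m+1\}\Big\}.$$
This is a truncated partition matroid rank function, so it is monotone and submodular.

In both the original and the induced game, each identity is worth at most $m+1\le a$. For a coalition of at most $m$ identities, the inner sum is at most $m(m+1)<C$, and any further identity raises it by at least $1$. So both games belong to the class.

The lowest-paid owner originally receives at most $C/n$. Each of its $n$ pieces comes first with probability $1/(2n-1)$, so their Shapley values sum to at least $1/2$. Robustness gives $\alpha/2\le C/n$ for all large $n$. Hence $\alpha=0$.

**The case $m\ge K$.** Give each owner $K$ records. Let $C=(m+1)K$, fix a positive integer $z$, and let $\omega(S)$ count the owners represented in $S$. Define
$$b(S)=C+\min\{\omega(S),z\},\qquad f(S)=\min\{|S|,\,b(S)\}.$$

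The increments of $b$ lie in $\{0,1\}$ and are nonincreasing in $S$. In particular, $|S|-b(S)$ is nondecreasing. Adding a new record to $S$ increases $f$ by $1$ if $|S|<b(S)$, and by the increment of $b$ otherwise. Thus $f$ is monotone and submodular. It is additive on sets of at most $C$ records, so both games belong to the class.

The lowest-paid owner originally receives at most $(C+z)/n$. The induced game has $n'=n+K-1$ players. If a piece is the only piece among the first $z$ positions of an order, it increases both $|S|$ and $b(S)$, and so contributes $1$. This event has probability at least
$$\frac z{n'}\Big(1-\frac{(K-1)(z-1)}{n'-1}\Big).$$
Robustness now gives
$$\alpha K\,\frac z{n'}\Big(1-\frac{(K-1)(z-1)}{n'-1}\Big)\le\frac{C+z}n.$$
Letting $n\to\infty$ and then $z\to\infty$ yields $\alpha\le1/K$. ∎

### E. A Continuous Rule without Parameters

The rule $\varphi^{M,\delta}$ is robust for every choice of parameters, but its guarantee requires a suitable choice. Randomising the parameters removes this requirement.

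Draw an integer $L\ge1$ with probability $1/(L(L+1))$, and independently draw $Z$ uniformly from $[0,1)$. Put $M=2^L$ and $\delta=M^Z$, and define $\Phi=\mathbb E\,\varphi^{M,\delta}$.

**Theorem 3.** *The rule $\Phi$ has all the properties in Theorem 2. It satisfies $\Phi(tv)=t\Phi(v)$ for $t>0$ and is continuous at every replica-free game.*

*Moreover, let $a=\max_hv(h)>0$. If a player $i$ has $\mu_i(2K-1)\ge a/K$ for some positive integer $K$, then*
$$\Phi_i(v)\ge\frac{\mathrm{Sh}_i(v)}{4K\,L_0(L_0+1)},\qquad L_0=\lceil\log_2(2K)\rceil.$$

This guarantee makes no assumption about the novelty of the other players. By Theorem 1(b), it is optimal up to the factor $4L_0(L_0+1)$.

*Proof.* The properties in Theorem 2 are preserved by averaging. Scaling $v$ and $\delta$ together scales the payoffs, and the distribution of the grid $\{\delta M^\ell\}$ is invariant under scaling. This proves homogeneity. Continuity is proved in Appendix A.

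Condition on a value $L\ge L_0$. With probability $1/L$ the grid has a point $\lambda\in(a,2a]$. In that event
$$\lambda/M\le a/K\le v(i)<\lambda,$$
so $i$ has cap $\lambda$, and no player has a larger cap.

The claim $a/K$ is tested only against coalitions of size less than $2K$, so it is supported for $i$. Put $y=Ma/(K\lambda)\ge1$. Then $r_i\ge\lfloor y\rfloor\ge y/2$, and in particular $c_i=1$. Every player with cap $\lambda$ has rate at most $Ma/\lambda=Ky$.

Apply Lemma 1, assigning rate zero to all remaining players, who never precede $i$. It gives $\varphi_i^{M,\delta}(v)\ge\mathrm{Sh}_i(v)/(2K)$. The events considered have total probability
$$\sum_{L\ge L_0}\frac1{L^2(L+1)}\ge\sum_{L\ge L_0}\frac1{L(L+1)(L+2)}=\frac1{2L_0(L_0+1)}.\qquad∎$$

The exceptions at exact replicas cannot be dropped. Part (a) below is the argument of Mazorra and Della Penna [5].

**Proposition 2.** *Let $\varphi$ be anonymous and robust.*

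*(a) In the game of $c$ replicas of value $1$, each receives at most $2^{1-c}$. So $\varphi$ is not efficient there when $c\ge3$.*

*(b) If $\varphi$ is efficient at all replica-free games, it is discontinuous at the game of two replicas of value $1$.*

*Proof.* (a) Let $x_c$ be the common payoff. Then $x_1\le1$, and robustness gives $2x_{c+1}\le x_c$.

(b) Take three records and $f(S)=\mathbf 1[S\ne\emptyset]+\varepsilon|S|$. Three players with one record each receive more than $1/3$ each. In the two-player game where one player holds two records, that player therefore receives more than $2/3$. As $\varepsilon\to0$, this game tends to the game of two replicas, where each payoff is at most $1/2$. ∎

### F. The Cost of Computing the Allocation

The rates of $\varphi^{M,\delta}$ have the explicit form
$$r_i=\max\Big\{\Big\lfloor\frac{M\mu_i(t-1)}{\Lambda_i}\Big\rfloor:\ 1\le t\le M,\ \ t\,\mu_i(t-1)\ge\Lambda_i\Big\},\tag{3}$$
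where an empty maximum is zero. Indeed, if $t\mu_i(t-1)\ge\Lambda_i$, then $\mu_i(t-1)$ is supported. Conversely, if $s\ge\Lambda_i/M$ is supported, then $t=\lceil\Lambda_i/s\rceil$ satisfies $t\le M$, $\mu_i(t-1)\ge s$ and $t\mu_i(t-1)\ge\Lambda_i$.

For fixed $K$, the rule of Theorem 1 therefore needs $O(n^{K+1})$ evaluations of $v$ to compute its rates. Each sampled order costs at most $n$ further evaluations. A single sample gives unbiased payments, which sum to $v(N)$ whenever the rule is efficient. The exponent must grow with $K$.

**Theorem 4.** *Fix $\alpha>0$ and $m,\delta,a$ with $m\ge K=\lfloor a/\delta\rfloor$. Suppose that a randomised algorithm accesses $v$ only through evaluations and outputs nonnegative payments. Suppose also that its expected payments form an anonymous robust rule with guarantee $\alpha$ on $\mathcal G(m,\delta,a)$. Then it makes $\Omega(n^K)$ evaluations in the worst case on games with $2n$ players.*

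The proof is in Appendix B.

### G. Games without Diminishing Returns

Finally, consider all monotone games. A manipulation by $i$ may now induce any monotone game $v'$ on $(N\setminus i)\cup P$ such that
$$v'(S)=v(S)\quad\text{and}\quad v'(S\cup P)\le v(S\cup i)\qquad\text{for all }S\subseteq N\setminus i.$$
This includes splitting a resource into complementary parts. Define $\mathcal G^{\rm mon}(m,\delta,a)$ by the same inequalities as before.

**Theorem 5.** *(a) The best guarantee of a robust rule on $\mathcal G^{\rm mon}(m,\delta,a)$ is $1/K$ if $m\ge K$, and zero otherwise. It is attained by a rule that satisfies (A1) and (A3) and is robust on all monotone games. For $K=1\le m$, this rule equals the Shapley value on the class.*

*(b) If $a>\delta$, every anonymous robust rule that is efficient at all strictly increasing subadditive games has guarantee zero on the class.*

The proof is in Appendix C. Thus the role of submodularity in Theorem 1 is to make efficiency available without lowering the guarantee.

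## VI. Case Study: ML Data Markets

### A. Abundant Measurements

Suppose that $n\ge3$ sellers each hold one noiseless linear measurement of a two-dimensional parameter, and that no two measurements are parallel. Value a coalition by the rank of its measurements, so that $v(S)=\min\{|S|,2\}$. Every Shapley value is $2/n$ and every leave-one-out value is zero.

Consider a semivalue that is robust against exact replication in the sense of [1]. Let $p_{c,n}\ge0$ be its weight on each coalition of size $c$ in an $n$-player game. It pays each seller $x_n=p_{0,n}+(n-1)p_{1,n}$. Robustness against one duplication requires
$$x_n\ge2\big(p_{0,n+1}+(n-1)p_{1,n+1}\big)\ge\frac{2(n-1)}n\,x_{n+1}.$$
Since $x_2=1$, every such semivalue has $x_n\le(n-1)2^{2-n}$.

In contrast, this game and all submodular games sufficiently close to it lie in $\mathcal G(1,\frac34,\frac54)$, where $K=1$. The robust rule $\varphi^{2,3/4}$ pays the exact Shapley value on all of them. With $50$ sellers it distributes the whole revenue, whereas any robust semivalue distributes less than a fraction $10^{-11}$.

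### B. A Concave Learning Curve

Suppose that a coalition is worth the square root of its number of distinct records. Let the sellers hold disjoint datasets with sizes between $d$ and $\beta d$. Set
$$m=\lceil5\beta^2\rceil,\qquad a=\sqrt{\beta d},\qquad\delta=\frac{\sqrt d}{2\sqrt{m\beta+1}}.$$
Concavity gives $\mu_i(m)\ge\sqrt{(m\beta+1)d}-\sqrt{m\beta d}\ge\delta$. Also $(a/\delta)^2=4\beta(m\beta+1)\le m^2$, so $K\le m$.

Theorem 1 gives a robust allocation that distributes all the revenue and pays each seller at least $1/\lceil5\beta^2\rceil$ of its Shapley value, for any number of sellers.

## VII. Related Work

Agarwal et al. [3] introduced robustness to replication in data markets. They obtained it by discounting the Shapley values of similar features, at the expense of budget balance. Ohrimenko et al. [4] studied markets in which participants both buy and sell. Han et al. [1], our starting point, treated semivalues under exact replication.

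Mazorra and Della Penna [5], [6] proved the worst-case bound $n/2^{n-1}$, and our factor $2^{1-c}$ for replica classes is their optimal sharing rule. They also observed that efficiency, symmetry, the null-player axiom and additivity exclude robustness [6]. Our rules give up additivity.

Other approaches use information beyond coalition values. Ohta et al. [14] attach payments to identifiable skills. Burnat and Davidson [7] compute semivalues over clusters built from similarity and provenance evidence, with exact robustness for manipulations that preserve the clustered game. Mobius et al. [15] study payments based on deduplicated content and publication times. Our rules use no such information.

The closest game-theoretic work is that of Knudsen and Østerdal [13] on merging- and splitting-proof allocations, which includes possibility results for convex games. Duality links convex games to submodular ones, so we do not claim that the mere compatibility of efficiency and splitting-proofness on strictly increasing games is new.

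Weighted random orders are classical [8], [9], as is the monotonicity of weighted values in the weights on convex games [12]. The proportional Shapley value underlying Proposition 1 was studied by Béal et al. [10] and by Besner [11], who characterised it through invariance under a special kind of player splitting. To our knowledge, the stakes of Definition 3, the resulting rules on all submodular games, and the matching bounds are new.

## VIII. Conclusions

We determined the largest fraction of the Shapley value that a robust rule can guarantee to contributors of bounded size and given novelty. It equals $1/K$ when novelty holds against at least $K$ other players, and zero below that threshold. In submodular games the optimum is attained by a rule that wastes value only at triple replicas.

The results assume exact coalition values and concern manipulation by one player at a time. Noisy evaluations and collusion remain to be studied. We also do not know whether the logarithmic loss of the parameter-free rule is necessary.

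## Appendix A. Proof of Continuity in Theorem 3

Let $v_k\to v$ be submodular games on the same player set, with $v$ replica-free. In all these games, use the same $L$ and $Z$, and the same uniform variables for scores and reserve scores.

Almost surely, no positive novelty $\mu_i(t)$ of $v$, including $\mu_i(0)=v(i)$, is a rational multiple of $\delta$. By (3), each player that is non-null in $v$ then has the same cap, rate and score in $v_k$ as in $v$, for all large $k$. Its reserve score converges. So every comparison between two such players that is decided by the first three coordinates in $v$ has the same outcome in $v_k$ for large $k$.

Call $i$ *maximal* if $\mu_i(1)>0$ in $v$. Almost surely the maximal players have distinct reserve scores, so their relative order is eventually constant. They also have no replicas in $v_k$ for large $k$.

Let $j$ be neither null nor maximal in $v$. Among the other players containing $j$, choose $h$ with the largest value. Since $v$ is replica-free and containment is transitive, $h$ is maximal and $v(h)>v(j)$. By Observation 1, $h$ precedes $j$ in $v$, and hence in $v_k$ for large $k$. The marginal contribution of $j$ is then at most $v_k(j\mid h)\to0$, and it is zero in $v$. The contributions of players that are null in $v$ also tend to zero.

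Now let $i$ be maximal, and let $D$ be its set of maximal predecessors in $v$. For large $k$, its predecessor set $B_i^k$ in $v_k$ consists of $D$ and of players that, in $v$, are null or contained in a member of $D$. The same is true of $B_i$. Therefore
$$v(i\mid B_i^k)=v(i\mid D)=v(i\mid B_i),$$
and so $v_k(i\mid B_i^k)\to v(i\mid B_i)$. Bounded convergence gives $\Phi(v_k)\to\Phi(v)$. ∎

## Appendix B. Proof of Theorem 4

Rescale so that $\delta=1$. Put $C=(m+1)K$, fix an integer $k>\max\{K,4C/\alpha\}$, and let $n\ge k$. Take $n$ large players of weight $K$ and $n$ small players of weight $1$. Let $v_0(S)$ be the total weight of $S$, truncated at $C$.

This game belongs to the class. Each small player has Shapley value at least $1/(2n)$, so the small players together receive at least $\alpha/2$ in expectation.

For a set $P$ of $k$ small players, define $v_P$ in the same way, except that $S\cap P$ has total weight $\min\{|S\cap P|,K\}$. This game is induced by a manipulation of one large player in the game with $n+1$ large and $n-k$ small players. Anonymity and robustness give
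$$\sum_{j\in P}\varphi_j(v_P)\le C/n.\tag{4}$$

An evaluation at $S$ distinguishes $v_P$ from $v_0$ only if $|S\cap P|\ge K+1$ and $|S|<C+k$. Suppose that the algorithm makes at most $q$ evaluations. Fix its random choices, run it on $v_0$, and choose $P$ uniformly at random.

Condition on $j\in P$, for a fixed small player $j$. A distinguishing evaluation must contain $K$ other members of $P$. By a union bound, the run contains such an evaluation with conditional probability at most
$$q\,(C+k)^K(k/n)^K.$$
If there is none, the algorithm has the same output on $v_P$ as on $v_0$.

Suppose this bound is at most $1/2$. Payments are nonnegative, so averaging over $P$ and the algorithm's choices gives
$$\mathbb E_P\sum_{j\in P}\varphi_j(v_P)\ge\frac kn\cdot\frac12\sum_{j\text{ small}}\varphi_j(v_0)\ge\frac{k\alpha}{4n}>\frac Cn.$$
This contradicts (4). Hence $q>\frac12\big(n/(k(C+k))\big)^K$. ∎

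## Appendix C. Proof of Theorem 5

(a) The games and manipulations of Section V-D remain admissible, so the upper bounds carry over. When $m<K$, the zero rule attains the bound.

Suppose $m\ge K$. Put $\Lambda=(K+1)\delta$, and call $h$ *large* if $v(h)\ge\Lambda$. Using the stakes of Definition 3, define $\psi$ as follows.

- If no player is large, let $\psi_i(v)=\frac1K\lfloor s_i(\Lambda)/\delta\rfloor\,\mathrm{Sh}_i(v)$.
- If exactly one player is large, it receives $v(N)$ and the others receive zero.
- If several players are large, everyone receives zero.

In the first case $\lfloor s_i(\Lambda)/\delta\rfloor\le K$, so the budget constraint holds. (A1) and (A3) are immediate. On the class, no player is large and $\delta$ is supported for everyone. This gives guarantee $1/K$, and $\psi=\mathrm{Sh}$ there when $K=1$.

Consider a manipulation by $i$. If another original player is large, the pieces receive zero. If $i$ is the only large player, it already receives $v(N)\ge v'(N')$.

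Otherwise, no player or piece is large. The proof of Lemma 2(b) uses only telescoping and the inequality $v'(Q\mid S)\le v(i\mid S)$, so it still applies. Moreover, for $j\in P$, $Q\subseteq P\setminus j$ and $S\subseteq N\setminus i$, monotonicity gives
$$v'(j\mid S\cup Q)\le v'(P\mid S)\le v(i\mid S).$$
By (1), $\mathrm{Sh}_j(v')\le\mathrm{Sh}_i(v)$. Consequently,
$$\sum_{j\in P}\psi_j(v')\le\frac{\mathrm{Sh}_i(v)}K\sum_{j\in P}\Big\lfloor\frac{s'_j(\Lambda)}\delta\Big\rfloor\le\psi_i(v).$$

(b) Let $b=\min\{a,2\delta\}>\delta$. The additive two-player game with $v(1)=b$ and $v(2)=\delta$ belongs to the class. For $k\ge2$, player 1 can use $k$ pieces to induce the symmetric game $v'(S)=\gamma(|S|)$, where
$$\gamma(0)=0,\qquad\gamma(t)=\delta+(b-\delta)\frac{t-1}{k-1}\quad(1\le t\le k),\qquad\gamma(k+1)=b+\delta.$$

This game is strictly increasing. It is also subadditive: for $t,t'\ge1$, the sum $\gamma(t)+\gamma(t')$ is at least $2\delta\ge b$, and it equals $b+\delta$ when $t+t'=k+1$.

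Anonymity and efficiency give the pieces a total of $\frac k{k+1}(b+\delta)$. Robustness for all $k$ then forces $\varphi_1(v)=b+\delta$. Thus $\varphi_2(v)=0$, although $\mathrm{Sh}_2(v)=\delta>0$. ∎
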